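\documentclass[a4paper]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{exam}[lemma]{\normalfont\scshape Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\bfX}{\bm{X}}
\newcommand{\bfY}{\bm{Y}}
\DeclareMathOperator{\slope}{sl}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks[4]

\begin{document}

\title[Efficient Estimation of an Unknown Kernel]{Efficient Estimation of an Unknown Smooth Log-Concave Kernel in $\delta$-Neighborhoods of Generalized Pareto Processes}
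\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The models for spatial extremes of \citet{dehap06} are built from a kernel $\psi$ that is known up to a scale parameter $\beta$. \citet{aulfa12} estimated $\beta$ from processes observed on $[0,1]$ and proved efficiency in an experiment that retains one number from each exceeding path.

We solve the efficiency problem for complete paths, with both the kernel and the margins unknown. The kernel is assumed to be symmetric, smooth and strictly log-concave, and the $n$ observed processes lie in a uniform $\delta$-neighborhood of a generalized Pareto process. From the $k=o(n^{2\delta/(1+2\delta)})$ highest ranks at each site we estimate the function $\psi$, locally uniformly, at the parametric rate $k^{-1/2}$. The limiting covariance has rank one: asymptotically, the only error is the replacement of $\psi$ by a normalized power $\psi^\gamma$. Local asymptotic normality shows that no regular estimator based on these ranks does better. If the kernel is known up to scale and is not normal, then $\beta$ can be estimated from the same ranks with error $o_P(k^{-1/2})$. With known margins this holds for the entire kernel.
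\end{abstract}

\maketitle

\section{Introduction}

Let $\psi$ be a symmetric and unimodal probability density on $\R$, called the \textit{kernel}, with distribution function (df) $\Psi$. Write $E^+$ for the set of bounded functions $f:[0,1]\to[0,\infty)$ with finitely many discontinuities. The moving maximum model of \citet{dehap06} has the \textit{$D$-norm}
\[
\norm f_\psi:=\int_{-\infty}^\infty\sup_{t\in[0,1]}\bigl(f(t)\psi(s-t)\bigr)\,ds,\qquad f\in E^+ .
\]
A continuous process $\bm V\le0$ is a corresponding \textit{standard generalized Pareto process} (GPP) if $P(\bm V\le-f)=1-\norm f_\psi$ whenever $\norm f_\infty$ is small. One may think of a storm with profile $\psi$, a random center $s$ and a random strength.

For $\psi=\beta\psi_0(\beta\,\cdot)$ with known $\psi_0$, rank-based estimators of $\beta$ from finitely many sites are due to \citet{dehap06}; see \citet{ekks16} for general parametric models. \citet{falk11} and, for observations on the whole interval, \citet{aulfa12} established local asymptotic normality (LAN) of a point process of exceedances and deduced that counting the exceedances is efficient. Their margins are known, and each exceedance is reduced to a single number. How much the paths themselves reveal was left open. There are signs that the gain can be large: see \citet{gms11} on triples of sites under the normal kernel, and \citet{zbmnw23} on linear factor models. For an unknown kernel, \citet{emos14} recovered the profile from standardized paths around their maxima. We know of no limit distribution or information bound for an estimator of the unknown density $\psi$. The present paper provides both.

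Our assumptions are as follows. For $m\in\N$ let $\cK_m$ be the set of densities $\psi=\exp(-\varphi)$ such that $\varphi\in C^2(\R)$ is even, $\varphi''>0$, $\abs{\log\varphi''(0)}\le m$, and $\log\varphi''$ is Lipschitz with constant $m$. Put
\[
\cK:=\Bigl\{\psi\in\textstyle\bigcup_m\cK_m:\ \varphi\in C^3(\R)\Bigr\}.
\]
This nonparametric class contains the normal, logistic and hyperbolic densities. It does not contain the double exponential and $t$ densities.

A continuous process $\bfX\le0$ on $[0,1]$ is in a \textit{$\delta$-neighborhood} of the GPP if, with constants $\delta,K>0$,
\begin{equation}\label{C}\tag{C}
\begin{aligned}
\bigl|P(X_t>-cf(t)\text{ for some }t)-c\norm f_\psi\bigr|&\le Kc^{1+\delta},\\
\bigl|P(X_t>-c\text{ for all }t\in T)-2c\Psi(-\abs T/2)\bigr|&\le Kc^{1+\delta}
\end{aligned}
\end{equation}
for all $c\in(0,1]$, all $f\in E^+$ with $f\le1$, and all closed intervals $T\subset[0,1]$. Unlike the condition in \citet{aulfa12}, this one is uniform and also involves the df. It holds for a GPP and for their processes $\max(-Y/Z_t,M)$, since the generator $\bm Z$ is bounded. It does not require the paths to have the exact shape of a storm.

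We observe $Y^{(i)}_t=H_t(X^{(i)}_t)$, $t\in[0,1]$, where $\bfX^{(1)},\dots,\bfX^{(n)}$ are independent copies of $\bfX$ and the $H_t$ are unknown strictly increasing functions. Choose integers $k=k_n\le n$ with
\begin{equation}\label{k}
k\to\infty,\qquad k\,(k/n)^{2\delta}\to0 .
\end{equation}
This is the usual condition for a negligible bias at the threshold $-k/n$. Put
\[
r_i(t):=k^{-1}\#\bigl\{j:\ Y_t^{(j)}>Y_t^{(i)}\bigr\}.
\]
We call the functions $\min(r_i,1)$, $1\le i\le n$, the \textit{upper ranks}. Finally, let
\[
\psi_\gamma:=\frac{\psi^\gamma}{\int\psi^\gamma},\qquad
\dot\psi:=\frac{\partial\psi_\gamma}{\partial\gamma}\Big|_{\gamma=1}=\psi\Bigl(\log\psi-\int\psi\log\psi\Bigr).
\]

We construct from the upper ranks an estimator $\widehat\psi_n$ such that, under \eqref{C} and \eqref{k} and for every $\psi\in\cK$,
\[
k^{1/2}\bigl(\widehat\psi_n-\psi\bigr)\to_D I(\psi)^{-1/2}N\,\dot\psi
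\]
locally uniformly on $\R$. Here $N$ is a \textit{single} standard normal random variable, and $I(\psi)$ is explicit. No regular estimator based on the upper ranks does better, even if the kernel is known up to the power $\gamma$. Thus this infinite dimensional model has exactly one direction with an error of order $k^{-1/2}$. The reason is that the way in which the paths cross each other determines $\log\psi$ up to a factor, whereas raising all storms to a common power leaves the ranks unchanged. The factor has to be inferred from the strengths and centers of the storms, much like a tail index.

Section~\ref{sec:aux} shows that exponential threshold functions yield a Legendre transform of the kernel, and it provides a limit theorem for the empirical $D$-norm. In Section~\ref{sec:est} we derive an explicit $k^{1/2}$-consistent estimator of $\psi$ without smoothing, and we improve it to $\widehat\psi_n$. The improvement uses a slowly growing number of correction terms; we prove that a suitable growth rate exists, but give no formula for it. Section~\ref{sec:lan} contains LAN, efficiency, and the minimax rate among all estimators.

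\section{Auxiliary Results and Tools}\label{sec:aux}

Each $\cK_m$ is compact in the sup-norm. Its elements have a common bound $C\exp(-\abs x/C)$, and convergence in $\cK_m$ entails locally uniform convergence of $\varphi,\varphi',\varphi''$. We let the law $P_n$ of $\bfX$ depend on $n$ and call $(P_n)$ an \textit{admissible sequence with limit $\psi$} if $P_n$ satisfies \eqref{C} with kernel $\psi_n\in\cK_m$, where $\delta,K,m$ are fixed and $\psi_n\to\psi$. The space $C(\R)$ carries the topology of locally uniform convergence.

Two kinds of thresholds will be used. The \textit{exponential thresholds} are $f_p(t):=e^{-pt}$, $p\ge0$. A \textit{finite threshold} is $f=\sum_{j\le d}v_j1_{\set{t_j}}$ with $t_1<\dots<t_d$ and $v_j\in(0,1]$. Put
\[
w(p):=\int_0^1e^{-pt}\,dt,\qquad J:=\psi\circ\Psi^{-1},\qquad M(p):=\sup_{0<v<1}\bigl(pv+J(v)\bigr).
\]

\begin{lemma}\label{lem:legendre}
For $\psi\in\cK_m$ and $p\ge0$ we have $\norm{f_p}_\psi=e^{-p}+w(p)M(p)$. Moreover,
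\[
J(v)=\min_{p\ge0}\bigl(M(p)-pv\bigr),\qquad v\in[1/2,1),
\]
and the only minimizer is $p=\varphi'(\Psi^{-1}(v))$.
\end{lemma}

\begin{proof}
The function $J$ is strictly concave, since $J'=-\varphi'\circ\Psi^{-1}$. This gives the second assertion. It also gives $M(p)=p\Psi(x)+\psi(x)$ if $p=\varphi'(x)$. In that case $t\mapsto e^{-pt}\psi(s-t)$ is maximal at the point of $[0,1]$ closest to $s-x$, so that
\[
\norm{f_p}_\psi=\Psi(x)+w(p)\psi(x)+e^{-p}(1-\Psi(x))=e^{-p}+w(p)M(p).
\]
If $p\ge\sup\varphi'$, the maximum is at $t=0$. Then $\norm{f_p}_\psi=1$ and $M(p)=p$.
\end{proof}

We describe a storm by a point $(a,s)\in\R^2$ and put
\[
\nu(da,ds):=e^a\,da\,ds,\qquad y_t(a,s):=a+\varphi(s-t),\qquad
A(f):=\set{e^{y_t}<f(t)\text{ for some }t}.
\]
Then $A(f)=\set{a<a_f(s)}$ with $a_f(s):=\sup_t(\log f(t)-\varphi(s-t))$, and $\nu(A(f))=\norm f_\psi$. We abbreviate $A(t,v):=A(v1_{\set t})$ and $\Omega:=A(1)$; note that $\nu(\Omega)=1+\psi(0)$.

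If $f$ is exponential or finite, strict convexity of $\varphi$ implies that the supremum in $a_f(s)$ is attained at a unique point $t_f=t_f(s)$ for all but finitely many $s$. For such $f$ define
\[
\iota_f:=1_{A(f)}-\int 1_{A(t_f,f(t_f))}\,\psi(s-t_f)\,ds\ \in L^2(\Omega,\nu).
\]
By dominated convergence, $\iota_f$ is jointly continuous in $\psi\in\cK_m$ and in the parameters of $f$. Let $\ip\cdot\cdot$ and $\norm\cdot$ be the inner product and norm of $L^2(\nu)$, and let $W$ be the centered Gaussian process on $L^2(\nu)$ with covariance $\ip\cdot\cdot$.

With $\xi_i(t):=-(n/k)X_t^{(i)}$, the empirical $D$-norms for unknown and for known margins are
\begin{align*}
\widehat D_n(f)&:=k^{-1}\#\set{i:\ r_i(t)<f(t)\text{ for some }t},\\
D_n(f)&:=k^{-1}\#\set{i:\ \xi_i(t)<f(t)\text{ for some }t}.
\end{align*}
If $f\le1$, then $\widehat D_n(f)$ depends only on the upper ranks. Put $B_n(t,v):=k^{1/2}(D_n(v1_{\set t})-v)$. The next lemma is in the spirit of \citet{einlin06} and \citet{einseg21}. The latter paper treats a bounded number of sites, whereas we need thresholds on the whole interval.

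\begin{lemma}\label{lem:emp}
Let $(P_n)$ be admissible with limit $\psi$. Let $\cF$ consist of the $f_p$, $0\le p\le\bar p$, and of finitely many finite thresholds.
\begin{itemize}
\item[(i)] Under \eqref{k} we have, jointly and with respect to uniform convergence in $f\in\cF$ and $(t,v)\in[0,1]\times[0,2]$,
\[
k^{1/2}\bigl(\widehat D_n(f)-\norm f_{\psi_n}\bigr)\to_DW(\iota_f),\qquad B_n(t,v)\to_DW(1_{A(t,v)}).
\]
The limits are continuous in $p$ and in $(t,v)$.
\item[(ii)] If $k\to\infty$ and $k(k/n)^{2\delta}$ is bounded, then $\sup_{\cF}|\widehat D_n(f)-\norm f_{\psi_n}|=O_P(k^{-1/2})$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\varepsilon_n:=(k/n)^\delta$ and $C(f):=\set{\xi:\xi(t)<f(t)\text{ for some }t}$. For a set $C$ of paths let
\[
\mu_n(C):=\frac nkP(\xi_1\in C),\qquad \G_n(C):=k^{-1/2}\sum_{i\le n}\bigl(1_C(\xi_i)-P(\xi_1\in C)\bigr).
\]
Condition \eqref{C} gives $\mu_n(C(f))=\norm f_{\psi_n}+O(\varepsilon_n)$, uniformly for $f\le3$. As $C(f)\cup C(f')=C(\max(f,f'))$, covariances converge. Hence the finite dimensional distributions of $\G_n(C(f))$ converge to those of $W(1_{A(f)})$.

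We next prove asymptotic equicontinuity. If $t\in T$, $\abs T\le h$ and $v\le v'\le v+h$, then
\[
\set{\xi<v\text{ on }T}\subset C(v'1_{\set t})\subset C((v+h)1_T).
\]
By \eqref{C}, the difference of the two outer sets has $\mu_n$-measure at most
\[
(v+h)(1+h\psi_n(0))-2v\Psi_n(-h/2)+O(\varepsilon_n)=O(h+\varepsilon_n).
\]
Take a grid of mesh $h_n\asymp\varepsilon_n+1/k$ in $(t,v)$. By Bernstein's inequality, $\G_n$ is uniformly $o_P(1)$ on the corresponding $O(k^2)$ differences. So $B_n(t,v)$ differs from $\G_n(C(v^\circ1_{\set{t^\circ}}))$, where $(t^\circ,v^\circ)$ is the nearest grid point, by $O(k^{1/2}h_n)+o_P(1)$ uniformly.

The sets indexed by the grid are covered by $O(\eta^{-4})$ brackets of $L^2(\mu_n)$-size $\eta$, uniformly in $n$ and $\eta\in(0,1)$. Indeed, we use the brackets above if $\eta^2$ exceeds a large multiple of $h_n$, and singletons otherwise. The summands of $\G_n$ are uniformly small, and the variances of increments over vanishing distances tend to zero. These are the hypotheses of the bracketing central limit theorem for triangular arrays \citep[Theorem 2.11.9]{vdvw96}, which yields asymptotic equicontinuity. Since $k^{1/2}h_n\to0$ under \eqref{k}, the assertion on $B_n$ follows.

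Fix $b\in C[0,1]$; in $f+k^{-1/2}b$ we add $b$ only on the support of $f$. The sets $C(f_p+k^{-1/2}b)$ decrease in $p$, with increments of $\mu_n$-measure $O(\abs{p-p'}+\varepsilon_n)$, so the preceding argument applies to them as well. Each differs from $C(f_p)$ by a set of vanishing $\mu_n$-measure. Furthermore, uniqueness of $t_f$ and dominated convergence imply
\[
k^{1/2}\bigl(\|f+k^{-1/2}b\|_{\psi_n}-\norm f_{\psi_n}\bigr)\to\Lambda_f(b):=\int b(t_f)\psi(s-t_f)\,ds .
\]
This also holds along $f_{p_n}$ with $p_n\to p$, and hence uniformly on $\cF$. Therefore, uniformly on $\cF$,
\begin{equation}\label{shift}
k^{1/2}\bigl(D_n(f+k^{-1/2}b)-\norm f_{\psi_n}\bigr)=\G_n(C(f))+\Lambda_f(b)+o_P(1).
\end{equation}

Now observe that $r_i(t)=D_n(\xi_i(t)1_{\set t})$. Consequently, for $f^\pm$ with the same support as $f$,
\begin{equation}\label{sandwich}
D_n(f^-(t)1_{\set t})<f(t)\le D_n(f^+(t)1_{\set t})\text{ on this support}
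\ \Longrightarrow\ D_n(f^-)\le\widehat D_n(f)\le D_n(f^+).
\end{equation}
Let $\eta>0$. By tightness there is a finite subset of $C[0,1]$ such that, with probability at least $1-\eta$ for large $n$, each function $B_n(\cdot,f(\cdot))$, $f\in\cF$, is within $\eta$ of one of its elements $b$ on the support of $f$. By equicontinuity, $f^\pm=f+k^{-1/2}(-b\pm3\eta)$ then satisfy the premise of \eqref{sandwich}, outside an event of vanishing probability. Applying \eqref{shift} and letting $\eta\downarrow0$, we obtain
\[
k^{1/2}\bigl(\widehat D_n(f)-\norm f_{\psi_n}\bigr)=\G_n(C(f))-\Lambda_f\bigl(B_n(\cdot,f(\cdot))\bigr)+o_P(1)
\]
uniformly on $\cF$. This proves (i).

In case (ii) the same estimates show that $\sup\abs{B_n}=O_P(1)$ and that the left-hand side of \eqref{shift} is uniformly $O_P(1)$. Use \eqref{sandwich} with $f^\pm=f\pm k^{-1/2}b$ for a large constant $b$.
\end{proof}

\section{Estimation of $\psi$}\label{sec:est}

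Lemma~\ref{lem:legendre} suggests the estimators
\[
\widehat M(p):=\frac{\widehat D_n(f_p)-e^{-p}}{w(p)},\qquad
\widetilde J(v):=\min\Bigl(k(1-v),\ \inf_{p\ge0}\bigl(\widehat M(p)-pv\bigr)\Bigr),\quad v\in[1/2,1],
\]
and $\widetilde J(1-v):=\widetilde J(v)$. At least $k$ paths satisfy $r_i(0)<1$, so $\widehat D_n(f_p)\ge1$ and $\widehat M(p)\ge p$. Thus $\widetilde J$ is nonnegative, and it is concave on $[0,1]$.

If $\widetilde J(1/2)>0$, then $\widetilde Q(v):=\int_{1/2}^vdz/\widetilde J(z)$ is the quantile function of a df $\widetilde\Psi$ with positive symmetric density
\[
\widetilde\psi_n:=\widetilde J\circ\widetilde\Psi .
\]
This density is log-concave, because $(\log\widetilde\psi_n)'=\widetilde J'\circ\widetilde\Psi$; for this correspondence see \citet{bobkov96}. If $\widetilde J(1/2)=0$, let $\widetilde\psi_n$ be the standard normal density. For $x\ge0$ define the following elements of $L^2(\Omega,\nu)$:
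\[
j_x:=\frac{\iota_{f_{\varphi'(x)}}}{w(\varphi'(x))},\qquad
\kappa_{x}:=\kappa_{-x}:=j_x+\psi'(x)\int_0^x\frac{j_z}{\psi(z)}\,dz .
\]

\begin{prop}\label{prop:pilot}
Let $(P_n)$ be admissible with limit $\psi$. Under \eqref{k},
\[
k^{1/2}\bigl(\widetilde\psi_n-\psi_n\bigr)\to_D\bigl(W(\kappa_x)\bigr)_{x\in\R}\qquad\text{in }C(\R),
\]
jointly with the convergence in Lemma~\ref{lem:emp}. Under the conditions of part (ii) of that lemma, $\widetilde\psi_n-\psi_n=O_P(k^{-1/2})$ locally uniformly.
\end{prop}

\begin{proof}
Let $M_n$, $J_n$ and $Q_n=\Psi_n^{-1}$ belong to $\psi_n$, and put $\Delta_n:=k^{1/2}(\widehat M-M_n)$. Consider $1/2\le v\le\bar v<1$. Since $\widehat M(p)-pv\ge p(1-\bar v)$, with probability tending to one the term $k(1-v)$ is irrelevant and the infimum may be restricted to a fixed interval $[0,\bar p]$. Let $\widehat p(v)$ attain it up to $1/k$, and let $p_n(v)$ be the minimizer for $M_n$. Then
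\[
\Delta_n(\widehat p(v))-k^{-1/2}\le k^{1/2}\bigl(\widetilde J-J_n\bigr)(v)\le\Delta_n(p_n(v)).
\]
By the uniqueness in Lemma~\ref{lem:legendre}, both $\widehat p(v)$ and $p_n(v)$ tend to $\varphi'(\Psi^{-1}(v))$, uniformly in $v$ and in probability. Lemma~\ref{lem:emp} now gives, locally uniformly in $x\ge0$,
\[
k^{1/2}(\widetilde J-J_n)(\Psi(x))\to_DW(j_x),\qquad
k^{1/2}(\widetilde Q-Q_n)(\Psi(x))\to_D-\int_0^x\frac{W(j_z)}{\psi(z)}\,dz .
\]
In case (ii) both sequences are $O_P(1)$. The assertions follow from the identity
\[
\widetilde\psi_n(x)=(\widetilde J-J_n)(\widetilde\Psi(x))+\psi_n\Bigl(x-(\widetilde Q-Q_n)(\widetilde\Psi(x))\Bigr).\qedhere
\]
\end{proof}

We shall improve $\widetilde\psi_n$ by means of its residuals at finite thresholds. For such a threshold put
\[
\slope(f):=\max_{i\ne j}\frac{\abs{\log(v_i/v_j)}}{\abs{t_i-t_j}},
\]
with $\slope(f):=0$ if $d=1$. Call $f$ \textit{proper} if $\slope(f)<\sup\varphi'$. In that case choose $R$ with $\varphi'(R-1)>\slope(f)$, so that $t_f=t_1$ for $s\le-R$ and $t_f=t_d$ for $s\ge R$. For continuous $\chi$ write $\bar\chi(x):=\int_0^x\chi$ and
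\[
\dot D_f(\chi):=v_1\bar\chi(-R-t_1)+\int_{-R}^Rf(t_f)\chi(s-t_f)\,ds-v_d\bar\chi(R-t_d).
\]
This does not depend on $R$. If $\chi$ is even and integrable with integral zero, it equals $\int_\R f(t_f)\chi(s-t_f)\,ds$. Applying $\dot D_f$ to $x\mapsto\kappa_x$, we define $e_f:=\iota_f-\dot D_f(\kappa)\in L^2(\Omega,\nu)$.

\begin{lemma}\label{lem:res}
Let $(P_n)$ be admissible with limit $\psi$, and assume \eqref{k}. Then, jointly for finitely many proper $f$ and jointly with the preceding limits,
\[
k^{1/2}\bigl(\widehat D_n(f)-\norm f_{\widetilde\psi_n}\bigr)\to_DW(e_f).
\]
\end{lemma}

\begin{proof}
Let $\psi^\circ$ be a positive symmetric log-concave density that is close to $\psi$ on $[-R-1,R+1]$. The maximum of $v_j\psi^\circ(s-t_j)$ is attained by $j=d$ at $s=R$, and hence, by log-concavity, at all $s\ge R$. The same holds for $j=1$ and $s\le-R$. Thus
\[
\norm f_{\psi^\circ}=v_1\Psi^\circ(-R-t_1)+\int_{-R}^R\max_jv_j\psi^\circ(s-t_j)\,ds+v_d\bigl(1-\Psi^\circ(R-t_d)\bigr),
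\]
where $\Psi^\circ(x)=1/2+\int_0^x\psi^\circ$. Apply this to $\widetilde\psi_n$ and $\psi_n$. As $t_f$ is almost everywhere unique,
\[
k^{1/2}\bigl(\norm f_{\widetilde\psi_n}-\norm f_{\psi_n}\bigr)=\dot D_f\bigl(k^{1/2}(\widetilde\psi_n-\psi_n)\bigr)+o_P(1).\qedhere
\]
\end{proof}

The residuals are observable. The part of $W$ that cannot be predicted from them is its restriction to
\[
\cT:=\set{u\in L^2(\Omega,\nu):\ \ip{e_f}u=0\text{ for all proper }f}.
\]
The key fact is that this space has dimension two or four. Two families of kernels are \textit{exceptional}:
\begin{itemize}
\item[(N)] the normal kernels, $\varphi(x)=\varphi(0)+\beta^2x^2/2$ with $\beta>0$;
\item[(S)] the secant kernels, $\varphi(x)=\varphi(0)+\rho\log\cosh(\beta x)$ with $\beta>0$, provided that $\rho>4$.
\end{itemize}

\begin{theorem}\label{thm:rigid}
Let $\psi\in\cK$. A basis of $\cT$ consists of the functions $1$ and $a$, together with $s$ and $\beta^2s^2/2$ in case {\rm(N)}, and together with $\exp(-a/\rho\pm\beta s)$ in case {\rm(S)}. Let $\tau$ be the linear form on $\cT$ that equals one at $a$ and at $\beta^2s^2/2$, and zero at the other basis elements. Then
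\[
\ip{\kappa_x}u=\tau(u)\dot\psi(x),\qquad u\in\cT,\ x\in\R .
\]
Moreover, $u=0$ is the only element of $\cT$ that is orthogonal to all $1_{A(t,v)}$, $v\le1$.
\end{theorem}

\begin{proof}
For $u\in L^2(\Omega,\nu)$ define the continuous functions
\[
g_u(t,y):=e^{-y}\ip{1_{A(t,e^y)}}u,\quad t\in[0,1],\ y\le0,\qquad\qquad
\zeta_u(x):=\frac{\ip{\kappa_x}u}{\psi(x)} .
\]
The function $\zeta_u$ is even, and the definition of $\iota_f$ reads
\begin{equation}\label{iota}
\ip{\iota_f}u=\int_{A(f)}u\,d\nu-\int e^{a_f(s)}g_u(t_f,\log f(t_f))\,ds .
\end{equation}
In Steps 1--3 we take $u\in\cT$ and write $g=g_u$, $\zeta=\zeta_u$. Then \eqref{iota} equals $\dot D_f(\zeta\psi)$ for each proper $f$.

\textit{Step 1: a functional equation.} Fix $(a_0,s_0)\in\Omega$. The sites with $y_t(a_0,s_0)<0$ form a nondegenerate interval. Take $t_1<t_2<t_3$ in it, and put
\[
y_j:=y_{t_j}(a_0,s_0),\qquad p_j:=\varphi'(s_0-t_j),\qquad q_j:=g(t_j,y_j)+\zeta(s_0-t_j).
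\]
Then $p_1>p_2>p_3$. Let $f^\varepsilon$ take the values $e^{y_1},e^{y_2+\varepsilon},e^{y_3}$ at these sites. By the mean value theorem it is proper for small $\varepsilon\ge0$.

The set $\triangle_\varepsilon:=A(f^\varepsilon)\setminus A(f^0)$ is a curvilinear triangle with vertex $(a_0,s_0)$. Its sides have slopes $-p_j+o(1)$, and it extends over
\[
-\frac{\varepsilon+o(\varepsilon)}{p_1-p_2}<s-s_0<\frac{\varepsilon+o(\varepsilon)}{p_2-p_3}.
\]
On this interval $t_{f^\varepsilon}=t_2$, while $t_{f^0}$ equals $t_1$ to the left of $s_0$ and $t_3$ to the right. Outside the interval the two maximizers agree. Subtracting the identities for $f^\varepsilon$ and $f^0$ gives
\begin{equation}\label{tri}
\int_{\triangle_\varepsilon}u\,d\nu=\int\Bigl[e^{a_f(s)}\bigl(g(t_f,\log f(t_f))+\zeta(s-t_f)\bigr)\Bigr]_{f=f^0}^{f=f^\varepsilon}ds .
\end{equation}
The right-hand side is
\[
\varepsilon e^{a_0}\Bigl(\frac{q_2-q_1}{p_1-p_2}+\frac{q_2-q_3}{p_2-p_3}\Bigr)+o(\varepsilon).
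\]
The left-hand side is bounded in absolute value by $\nu(\triangle_\varepsilon)^{1/2}\norm{u1_{\triangle_\varepsilon}}=o(\varepsilon)$. So the points $(p_j,q_j)$ are collinear. Consequently there are functions $U,V$ on $\Omega$ such that
\begin{equation}\label{fe}
g(t,y_t(a,s))+\zeta(s-t)=U(a,s)+V(a,s)\varphi'(s-t)\qquad\text{whenever }y_t(a,s)<0 .
\end{equation}
Solving this equation at two sites shows that $U$ and $V$ are continuous.

\textit{Step 2: its solutions.} Use the coordinates $(t,y,x)\in(0,1)\times(-\infty,0)\times\R$, where $s=t+x$ and $a=y-\varphi(x)$. Convolution in $(t,y)$ with a mollifier preserves \eqref{fe} on a slightly smaller domain. It makes $g,U,V$ smooth and leaves $\zeta$ unchanged. We shall show that the mollified $g$ lies in a fixed finite dimensional space, and then so does $g$. Hence we may assume that $g,U,V$ are smooth, and \eqref{fe} shows that $\zeta\in C^2$. In this step, subscripts on $g$ denote partial derivatives.

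The operator $\partial_t-\varphi'(x)\partial_y-\partial_x$ annihilates $a$ and $s$. Applied to \eqref{fe}, it gives
\[
g_t-\varphi'g_y-\zeta'=-V\varphi'' .
\]
Divide by $\varphi''$ and apply the operator again. With $\lambda:=\varphi'''/\varphi''$ we get
\[
g_{tt}-2\varphi'g_{ty}+\varphi'^2g_{yy}+(\varphi''-\lambda\varphi')g_y+\lambda g_t=\lambda\zeta'-\zeta'' .
\]
The parts that are odd and even in $x$ are
\begin{equation}\label{oddeven}
\lambda g_t=2\varphi'g_{ty},\qquad
g_{tt}+\varphi'^2g_{yy}+(\varphi''-\lambda\varphi')g_y=\lambda\zeta'-\zeta'' ,
\end{equation}
and the last expression does not depend on $(t,y)$.

If $\lambda$ is not a constant multiple of $\varphi'$, the first equation forces $g_t=0$. The second, at $x=0$, then shows that $g_y$ is constant. So $g$ is a linear combination of $1$ and $y$.

Otherwise $\lambda=-2b\varphi'$ for some $b\in\R$, that is, $\varphi''=\alpha-b\varphi'^2$ with $\alpha=\varphi''(0)$. We have $b\ge0$, because $\varphi'$ is finite on $\R$. Now $\varphi''-\lambda\varphi'=\alpha+b\varphi'^2$, and \eqref{oddeven} says that
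\[
g_{ty}+bg_t=0,\qquad g_{yy}+bg_y\text{ and }g_{tt}+\alpha g_y\text{ are constant}.
\]
If $b=0$, the kernel is normal and $g$ is a combination of $1,y,t,t^2$. If $b>0$, it is a secant kernel with $\rho=1/b$ and $\beta^2=\alpha b$. Then $g=c_0+c_1y+e^{-y/\rho}q(t)$ with $q''=\beta^2q$.

Each of these functions $g$ occurs in a solution of \eqref{fe}, as one checks from the following table.
\[
\begin{array}{l|c|c|c|c|c}
\text{kernel}&g(t,y)&\zeta(x)&U&V&U+\partial_aU+\partial_sV\\ \hline
\text{any}&1&0&1&0&1\\
\text{any}&y&-\varphi(x)&a&0&a+1\\
\text{normal}&t&0&s&-\beta^{-2}&s\\
\text{normal}&\beta^2t^2/2&-\beta^2x^2/2&\beta^2s^2/2&-s&\beta^2s^2/2-1\\
\text{secant}&e^{(\varphi(0)-y)/\rho\pm\beta t}&0&e^{-a/\rho\pm\beta s}&\mp U/(\rho\beta)&(1-2/\rho)U
\end{array}
\]
In a solution with $g=0$, the function $\zeta$ is locally, and hence globally, an affine function of $\varphi'$. Being even, it is constant, and then $V=0$ and $U$ is constant. Therefore $(U,V)$ is always a linear combination of the pairs in the table.

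\textit{Step 3: identification of $u$.} Put $u_0:=U+\partial_aU+\partial_sV$, so that $e^au_0=\partial_a(e^aU)+\partial_s(e^aV)$. Insert \eqref{fe} in \eqref{tri} and note that $a_f'(s)=-\varphi'(s-t_f)$ almost everywhere. Green's formula gives $\int_{\triangle_\varepsilon}u\,d\nu=\int_{\triangle_\varepsilon}u_0\,d\nu$. The triangles have diameter $O(\varepsilon)$ and area of exact order $\varepsilon^2$, so $u=u_0$ almost everywhere by Lebesgue's differentiation theorem.

For a secant kernel, $\Omega=\set{a<-\rho\beta\abs s+O(1)}$. Hence a nonzero combination of $\exp(-a/\rho\pm\beta s)$ belongs to $L^2(\Omega,\nu)$ if and only if $\rho>4$. This proves that $\cT$ is contained in the asserted span.

\textit{Step 4: the converse.} Let $u$ be in this span, and take the corresponding combination $(g,\zeta,U,V)$ of the rows of the table. Move a constant from $g$ to $\zeta$ so that $\chi:=\zeta\psi$ has integral zero. Then $\chi=\tau(u)\dot\psi$. For exponential or finite $f$, Green's formula on $A(f)$ has no contribution from infinity and gives
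\[
\int_{A(f)}u\,d\nu=\int e^{a_f(s)}\bigl(g(t_f,\log f(t_f))+\zeta(s-t_f)\bigr)\,ds .
\]
Taking $f$ with one site shows that $g_u=g$. By \eqref{iota}, therefore,
\[
\ip{\iota_f}u=\int f(t_f)\chi(s-t_f)\,ds .
\]
For $f=f_p$ with $p=\varphi'(x)$ this equals $w(p)(p\bar\chi(x)+\chi(x))$, by the computation in Lemma~\ref{lem:legendre}. Thus $\ip{j_x}u=\psi(x)(\bar\chi/\psi)'(x)$, and the definition of $\kappa_x$ yields $\ip{\kappa_x}u=\chi(x)$. For proper $f$ we now obtain $\ip{e_f}u=\ip{\iota_f}u-\dot D_f(\chi)=0$, so that $u\in\cT$.

Finally, if $g_u=0$, the table shows that $u$ is constant. For a constant $u$ we have $g_u=u$, and so $u=0$.
\end{proof}

Define the \textit{information}
\[
I(\psi):=\min\set{\norm u^2:\ u\in\cT,\ \tau(u)=1}\in(0,\infty).
\]
If $u^*\in\cT$ represents $\tau$, that is, $\tau=\ip{u^*}\cdot$, then $\norm{u^*}^2=1/I(\psi)$.

Under $\nu(\cdot\mid\Omega)$, the center $s$ has a density proportional to $\sup_t\psi(s-t)$, and $\log\sup_t\psi(s-t)-a$ is standard exponential and independent of $s$. For a kernel that is not exceptional we have $I(\psi)=\nu(\Omega)\Var(a)$, which gives
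\begin{equation}\label{info}
I(\psi)=1+\psi(0)+\int L^2\psi-\frac{\bigl(\int L\psi\bigr)^2}{1+\psi(0)},\qquad L:=\log\frac{\psi(0)}{\psi}.
\end{equation}
We can now state the central result of the paper.

\begin{theorem}\label{thm:main}
Fix $\delta>0$ and a sequence $k$ satisfying \eqref{k}. There are estimators $\widehat\psi_n$ and $\widehat\psi_n^{\,0}$ such that the following holds for every admissible sequence with limit $\psi\in\cK$ and $\norm{\psi_n-\psi}_\infty=O(k^{-1/2})$. In particular, it holds for every fixed law satisfying \eqref{C} with $\psi\in\cK$.
\begin{itemize}
\item[(i)] The estimator $\widehat\psi_n$ depends only on the upper ranks, and with $N$ standard normal,
\[
k^{1/2}\bigl(\widehat\psi_n-\psi_n\bigr)\to_DI(\psi)^{-1/2}N\,\dot\psi\qquad\text{in }C(\R).
\]
\item[(ii)] The estimator $\widehat\psi_n^{\,0}$ uses in addition the censored standardized paths $\max(\bfX^{(i)},-k/n)$, and
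\[
k^{1/2}\bigl(\widehat\psi_n^{\,0}-\psi_n\bigr)\to_P0\qquad\text{in }C(\R).
\]
\end{itemize}
\end{theorem}

\begin{proof}
We regress $\widetilde\psi_n$ on a growing number of residuals. This device is familiar from models with infinitely many moment restrictions; see \citet{chamb87}.

Let $f^{(1)},f^{(2)},\dots$ enumerate the finite thresholds with rational sites and values. For fixed $m$ and $\psi\in\cK_m$ put
\[
\omega_j:=m\bigl(\varphi'(m)-\slope(f^{(j)})\bigr)_+,\qquad \epsilon_j:=\omega_je_{f^{(j)}},\qquad j\le m,
\]
where $\epsilon_j:=0$ if $\omega_j=0$. If $\slope(f^{(j)})\le\varphi'(m)$, then $f^{(j)}$ is proper for all kernels near $\psi$. Otherwise $\omega_j$ vanishes near $\psi$. Hence $\epsilon_j$ is continuous in $\psi$. With the Gram matrix $\Sigma$ of $\epsilon_1,\dots,\epsilon_m$, the vector
\[
b(x):=(\mathrm{Id}+\Sigma)^{-1}\bigl(\ip{\epsilon_j}{\kappa_x}\bigr)_{j\le m}
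\]
is thus jointly continuous in $x$ and $\psi$.

From a countable dense subset of $\cK_m$, select the first element $\psi^*$ that minimizes the distance to $\widetilde\psi_n$ in $C(\R)$ up to $1/n$. Let $b^*,\omega^*$ be the values of $b,\omega$ at $\psi^*$, and set
\[
\widehat\psi_{n,m}(x):=\widetilde\psi_n(x)-\sum_{j\le m}b_j^*(x)\,\omega_j^*\Bigl(\widehat D_n(f^{(j)})-\|f^{(j)}\|_{\widetilde\psi_n}\Bigr).
\]
Along an admissible sequence in $\cK_m$ we have $\psi^*\to_P\psi$. Proposition~\ref{prop:pilot} and Lemma~\ref{lem:res} imply
\begin{equation}\label{fixedm}
k^{1/2}\bigl(\widehat\psi_{n,m}-\psi_n\bigr)\to_DZ_{m,\psi},\qquad
Z_{m,\psi}(x):=W\Bigl(\kappa_x-\sum_jb_j(x)\epsilon_j\Bigr)=W(\Gamma_m\kappa_x).
\end{equation}
Here $\Gamma_m:=(\mathrm{Id}+\sum_{j\le m}\ip{\epsilon_j}\cdot\epsilon_j)^{-1}$, an operator on $L^2(\Omega,\nu)$.

Fix $\psi\in\cK$ and let $m\to\infty$. We have $0\le\Gamma_m\le\mathrm{Id}$, and $\Gamma_m$ is the identity on $\cT$. For proper $f=f^{(j)}$ and large $m$,
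\[
\norm{\Gamma_me_f}^2\le\ip{\Gamma_me_f}{e_f}\le\frac{\norm{e_f}^2}{1+\omega_j^2\norm{e_f}^2}\to0 .
\]
These $e_f$ span a dense subspace of $\cT^\perp$, since $e_f$ is continuous in the sites and values of $f$. So $\Gamma_m$ converges strongly to the projection onto $\cT$. By Theorem~\ref{thm:rigid}, $\Gamma_m\kappa_x\to\dot\psi(x)u^*$. As $\Gamma_m^2\le\mathrm{Id}$, Anderson's inequality shows that on each compact interval the modulus of continuity of $Z_{m,\psi}$ is stochastically smaller than that of $W(\kappa_\cdot)$. Hence
\begin{equation}\label{mlimit}
Z_{m,\psi}\to_DW(u^*)\,\dot\psi\qquad\text{in }C(\R).
\end{equation}

It remains to choose $m=m_n$ without knowledge of the law. Let $d_{n,m}$ be the supremum of the bounded Lipschitz distance between the laws of $k^{1/2}(\widehat\psi_{n,m}-\psi^\circ)$ and $Z_{m,\psi}$. The supremum is taken over $\psi,\psi^\circ\in\cK_m$ with $\norm{\psi-\psi^\circ}_\infty\le k^{-1/4}$, and over all laws of $\bfX$ satisfying \eqref{C} with kernel $\psi^\circ$ and $K=m$.

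Because \eqref{fixedm} holds along every admissible sequence in $\cK_m$, the law of $Z_{m,\psi}$ is continuous in $\psi$. Compactness of $\cK_m$ then gives $d_{n,m}\to0$ for each $m$. Choose $m_n\to\infty$ so slowly that $d_{n,m_n}\to0$. This choice depends only on $\delta$ and $(k_n)$. By \eqref{mlimit}, the estimator $\widehat\psi_n:=\widehat\psi_{n,m_n}$ satisfies (i).

For (ii), enumerate the rational pairs $(t,v)\in[0,1]\times(0,1]$, and add the first $m$ residuals $D_n(v1_{\set t})-v$ to the regression, each with weight $m$. Their limits are $W(1_{A(t,v)})$. By the last assertion of Theorem~\ref{thm:rigid}, the operators $\Gamma_m$ now converge strongly to zero. The rest of the proof is unchanged.
\end{proof}

We return to the parametric model from which we started.

\begin{cor}\label{cor:beta}
Assume \eqref{C} and \eqref{k} with $\psi=\beta\psi_0(\beta\,\cdot)$, where $\psi_0\in\cK$ is known and $\beta>0$. There is an estimator $\widehat\beta_n$ based on the upper ranks such that
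\begin{itemize}
\item[(i)] $k^{1/2}(\widehat\beta_n-\beta)\to_P0$ if $\psi_0$ is not a normal density;
\item[(ii)] $k^{1/2}(\widehat\beta_n-\beta)\to_DN\bigl(0,\beta^2/(4I(\psi))\bigr)$ if $\psi_0$ is a normal density.
\end{itemize}
\end{cor}

\begin{proof}
Put $\widetilde\beta:=\widehat\psi_n(0)/\psi_0(0)$. For a normal kernel $\dot\psi(0)=\psi(0)/2$, so $\widetilde\beta$ satisfies (ii).

Otherwise let $L_0:=\log(\psi_0(0)/\psi_0)$. The function $zL_0'(z)/L_0(z)$ tends to $2$ as $z\downarrow0$, and it is not constant, since $L_0$ is not quadratic. So there are $z_1,z_2>0$ such that $F(r):=L_0(rz_2)/L_0(rz_1)$ has $F'(1)\ne0$. Theorem~\ref{thm:main} gives, locally uniformly in $x$ and with some $N_n=O_P(1)$,
\[
\widehat L(x):=\log\frac{\widehat\psi_n(0)}{\widehat\psi_n(x)}=(1+k^{-1/2}N_n)L_0(\beta x)+o_P(k^{-1/2}).
\]
Hence $\widehat F:=\widehat L(z_2/\widetilde\beta)/\widehat L(z_1/\widetilde\beta)=F(\beta/\widetilde\beta)+o_P(k^{-1/2})$. Take $\widehat\beta_n:=\widetilde\beta F^{-1}(\widehat F)$, with the local inverse of $F$ near $1$. It is defined with probability tending to one.
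\end{proof}

\begin{exam}\upshape
Let $\psi$ be the standard normal density, so that $\beta=1$, and put $q:=(s-1/2)^2/2$. Under $\nu(\cdot\mid\Omega)$ one finds $\Var(a)\approx1.408$, $\Var(q)\approx0.905$ and $\operatorname{Cov}(a,q)\approx-0.600$. By symmetry about $s=1/2$,
\[
I(\psi)=(1+\psi(0))\min_{c\in\R}\Var\bigl((1-c)a+cq\bigr)\approx0.364 .
\]
The limiting variance of $\widehat\beta_n$ is therefore about $0.69$. At the same threshold, the counting estimator of \citet{aulfa12}, which needs known margins, has limiting variance $2\Psi(-1/2)/\psi^2(1/2)\approx4.98$. With known margins, Theorem~\ref{thm:main}(ii) reduces this to zero. There is no conflict with their efficiency result, which refers to the reduced point process.
\end{exam}

\section{LAN of Exceeding Paths}\label{sec:lan}

Fix $\psi\in\cK$. We show that the error in Theorem~\ref{thm:main}(i) is unavoidable, already for exact GPPs with the kernels $\psi_\gamma=\exp(-\varphi_\gamma)$. Let $P_\gamma$ be the law of
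\[
X_t=-\exp\bigl(a+\varphi_\gamma(s-t)\bigr)\big/\norm1_{\psi_\gamma},
\]
where $(a,s)$ has the law $\nu(\cdot\mid\Omega)$, with $\Omega$ formed from $\psi_\gamma$. Both errors in \eqref{C} vanish for $c\le1/\norm1_{\psi_\gamma}$.

Since ranks ignore the margins, we are free to let the margins vary with the parameter in a least favorable way. The same idea was used for Gaussian copulas by \citet{hnw14}. Denote by $\nu^\gamma$ the image of $\nu$ under the map $(a,s)\mapsto\exp(a+\varphi_\gamma(s-\cdot))$ into the space of paths. We identify $\nu^1$ with $\nu$. Let $O(v)$ be the set of paths with minimum less than $v$.

\begin{lemma}\label{lem:sub}
For $\theta$ near $0\in\R^{\dim\cT}$ there are numbers $\gamma(\theta)$, and strictly increasing transformations of the value at each site, with the following properties. At $\theta=0$ the transformations are the identity and $\gamma(0)=1$. The image $\nu_\theta$ of $\nu^{\gamma(\theta)}$, restricted to $O(2)$, is differentiable in quadratic mean at $0$. Its scores $u_h$ in the directions $h$ run through $\cT$, and $\gamma'(0)h=\tau(u_h)$.
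\end{lemma}

\begin{proof}
If $\psi$ is not exceptional, take the paths $e^{y_t}$ under $d\nu_\theta:=\exp(\theta_0+\theta_1a)\,d\nu$, and put $\gamma:=1+\theta_1$. Up to an additive constant, $\gamma y_t$ equals $a'+\varphi_\gamma(s-t)$, where $a'=\gamma a+\mathrm{const}$ is chosen so that $(a',s)$ has the measure $\nu$.

In case (N) take
\[
d\nu_\theta:=\exp(\theta_0+\theta_1a+\theta_2s+\theta_3\beta^2s^2/2)\,d\nu .
\]
Up to a nonrandom function of $t$ we have $(1+\theta_1)y_t=b-\eta t$, where $b=(1+\theta_1)(a+\beta^2s^2/2)$ and $\eta=(1+\theta_1)\beta^2s$. Under $\nu_\theta$ the density of $(b,\eta)$ is proportional to $e^b$ times a normal density in $\eta$ with variance $\gamma\beta^2$, where
\[
\gamma:=\frac{(1+\theta_1)^2}{1+\theta_1-\theta_3}=1+\theta_1+\theta_3+O(\abs\theta^2).
\]
The factor of proportionality and the mean of $\eta$ can be absorbed in the nonrandom function. The logarithms of the paths under $\nu^\gamma$ have the same description. In both cases so far, $\nu_\theta$ is an exponential family with finite mass on $O(2)$ for $\theta$ near $0$, so it is differentiable in quadratic mean.

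In case (S) we have $\exp(y_t/\rho)=z_1e^{-\beta t}+z_2e^{\beta t}$, with $z_1,z_2$ proportional to $\exp(a/\rho\pm\beta s)$. In these coordinates $\nu$ has the density $C(z_1z_2)^{\rho/2-1}$ on $(0,\infty)^2$. Put $\gamma:=1+\theta_1$, and let $\nu_\theta$ have the density
\[
Ce^{\theta_0}\bigl((z_1-\theta_2)_+(z_2-\theta_3)_+\bigr)^{\gamma\rho/2-1}
\]
on $\R^2$. The path attached to $(z_1,z_2)$ is the signed $\rho$-th power of $z_1e^{-\beta t}+z_2e^{\beta t}$. The kernel $\psi_\gamma$ is a secant kernel with exponent $\gamma\rho$, and shifting $(z_1,z_2)$ adds a nonrandom function of $t$ to $z_1e^{-\beta t}+z_2e^{\beta t}$. So $\nu_\theta$ is an image of $\nu^\gamma$ of the required kind. The part of $O(2)$ that carries these measures is bounded in $\R^2$. The square root of the density has exponent $(\gamma\rho-2)/4>1/2$, and it is therefore differentiable in $L^2$. The scores are $1$, $a+\mathrm{const}$, and nonzero multiples of $1/z_1$ and $1/z_2$.
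\end{proof}

Under the parameter $\theta$, draw the sample from $P_{\gamma(\theta)}$ and apply the transformations of Lemma~\ref{lem:sub} to the paths $\xi_i$. Let $N_n$ be the point process of those transformed paths that fall in $O_n:=O(1+k^{-1/4})$, each marked with its index $i$. For $\theta$ near $0$ and large $n$, the law of one transformed path, restricted to $O_n$, is exactly $(k/n)\nu_\theta$. Write $L_n(\theta)$ for the loglikelihood ratio of $N_n$ under $\theta$ with respect to $0$.

\begin{theorem}\label{thm:lan}
Let $\psi\in\cK$ and assume \eqref{k}. Under $\theta=0$ we have, for each $h$,
\[
L_n(k^{-1/2}h)=Z_n(u_h)-\tfrac12\norm{u_h1_\Omega}^2+o_P(1),
\]
where
\[
Z_n(u):=k^{-1/2}\Bigl(\int u\,dN_n-k\int_{O_n}u\,d\nu\Bigr)\to_DN\bigl(0,\norm{u1_\Omega}^2\bigr).
\]
There is a function of $N_n$ that equals the upper ranks with probability tending to one under each sequence $\theta=k^{-1/2}h$.
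\end{theorem}

\begin{proof}
Replace each path outside $O_n$ by a common symbol, and let $(1+v_n/2)^2$ be the likelihood ratio of one such observation. By Lemma~\ref{lem:sub}, $k^{1/2}v_n-u_h$ tends to zero in $L^2(O_n,\nu)$, and the singular part has mass $o(1/n)$. Outside $O_n$, $v_n$ is a constant of order $k^{1/2}/n$. Since $O_n$ decreases to $\Omega$ up to a $\nu$-null set,
\[
nE(v_n^2)\to\norm{u_h1_\Omega}^2,\qquad nE(v_n)=-\tfrac14nE(v_n^2)+o(1).
\]
Lindeberg's condition holds, because $u_h\in L^2(O(2),\nu)$. The centered sum of the values $v_{n,i}$ of $v_n$ differs from $Z_n(u_h)$ by $o_P(1)$. The first assertion now follows from
\[
L_n(k^{-1/2}h)=2\sum_i\log(1+v_{n,i}/2)=\sum_iv_{n,i}-\tfrac14\sum_iv_{n,i}^2+o_P(1).
\]

Suppose that at each site at least $k$ transformed paths lie below $1+k^{-1/4}$. This event is determined by $N_n$, and on it $N_n$ determines the upper ranks. Under $\theta=0$ its probability tends to one, since $\sup\abs{B_n}=O_P(1)$. The same holds under $k^{-1/2}h$ by contiguity.
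\end{proof}

Let $G(\gamma)\in\R^d$ be differentiable at $\gamma=1$. We call an estimator $T_n$ of $G$ \textit{regular} if $k^{1/2}(T_n-G(\gamma_n))$ has under $P_{\gamma_n}$ one and the same limit law for all sequences such that $k^{1/2}(\gamma_n-1)$ converges.

\begin{cor}\label{cor:eff}
Let $\psi\in\cK$ and assume \eqref{k}. The limit law of any regular estimator based on the upper ranks is the convolution of
\[
N\bigl(0,\ G'(1)G'(1)^\top/I(\psi)\bigr)
\]
with a probability measure. For $G(\gamma)=(\psi_\gamma(x_1),\dots,\psi_\gamma(x_d))$, the estimator $(\widehat\psi_n(x_1),\dots,\widehat\psi_n(x_d))$ is regular and attains this bound.
\end{cor}

\begin{proof}
By Theorem~\ref{thm:lan} we may regard the estimator as a function of $N_n$. This experiment is LAN with local parameter $u\in\cT$, and the derivative of the target is $u\mapsto G'(1)\ip{u^*}u$. In this situation the H\'ajek--Le Cam convolution theorem \citep[Theorem 3.11.2]{vdvw96} states that each regular limit law has the normal factor with covariance $\norm{u^*}^2G'(1)G'(1)^\top$. The second assertion follows from Theorem~\ref{thm:main}, since $(P_{\gamma_n})$ is admissible and $\norm{\psi_{\gamma_n}-\psi}_\infty=O(k^{-1/2})$.
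\end{proof}

In the same way, the estimator in Corollary~\ref{cor:beta}(ii) is efficient. So is the estimator $1-2\int_0^{1/2}\widehat\psi_n$ of $\vartheta=2\Psi(-1/2)$, which is the parameter studied by \citet{aulfa12}.

The preceding bound concerns a given number $k$ of ranks. Our last result covers all estimators based on the full sample. It shows that the kernel has the same minimax rate as the one found by \citet{dreeshuang98} for the stable tail dependence function. The lower bound uses a perturbation of the far tail, as in \citet{hallwelsh84}.

\begin{prop}\label{prop:minimax}
Let $\delta,R>0$, and let $m$ and $K$ be sufficiently large. Consider all laws satisfying \eqref{C} with a kernel in $\cK_m$, and all unknown strictly increasing $H_t$. Over this class, the minimax rate in probability for the loss $\sup_{\abs x\le R}\abs{T_n(x)-\psi(x)}$ is $n^{-\delta/(1+2\delta)}$. It is attained by $\widetilde\psi_n$ with $k\asymp n^{2\delta/(1+2\delta)}$.
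\end{prop}

\begin{proof}
The upper bound follows from Proposition~\ref{prop:pilot} and the compactness of $\cK_m$.

For the lower bound fix $\psi\in\cK$, and put $c:=n^{-1/(1+2\delta)}$ and $\gamma:=1+c^\delta$. Under both hypotheses we observe $Y_t=-\exp(y_t(a,s))$. Under the first, $(a,s)$ has the law $\nu$ restricted to $A(1/\norm1_\psi)$, so that $\bfY$ has the law $P_1$. Under the second, we multiply the density on $A(c)$ by $C_\gamma(e^a/c)^{\gamma-1}$, where $C_\gamma=1+O(c^\delta)$ preserves the mass of $A(c)$. The two laws have variational distance $O(c^{1+\delta})$ and squared Hellinger distance $O(c^{1+2\delta})=O(1/n)$.

We verify that the second law belongs to the model, with kernel $\psi_\gamma$. Put $C_\gamma':=C_\gamma\gamma^{-1}\int\psi^\gamma=1+O(c^\delta)$ and $X_t:=-S(-Y_t)$, where
\[
S(z):=\begin{cases}cC_\gamma'(z/c)^\gamma,&0\le z\le c,\\ z+c(C_\gamma'-1),&z>c.\end{cases}
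\]
For $f\le1$, integration over $a$ shows that $A(cf)$ has probability $cC_\gamma'\norm{f^\gamma}_{\psi_\gamma}$, and the survival probabilities are computed in the same way. So both errors in \eqref{C} vanish at all levels $c'\le cC_\gamma'$.

For $c'>cC'_\gamma$ we compare with the first law. We have $\sup_z\abs{S(z)-z}=O(c^{1+\delta})$, and under the first law the probabilities in \eqref{C} are Lipschitz functions of the threshold. Also $\norm f_{\psi_\gamma}-\norm f_\psi$ and $\Psi_\gamma-\Psi$ are uniformly $O(c^\delta)$. Hence the errors in \eqref{C} exceed those of the first law by $O(c^{1+\delta}+c'c^\delta)=O(c'^{1+\delta})$, as required.

The Hellinger affinity of the two sample laws stays bounded away from zero. On the other hand $\psi_\gamma(0)-\psi(0)\asymp c^\delta=n^{-\delta/(1+2\delta)}$, since $\dot\psi(0)>0$. Le Cam's two-point inequality gives the lower bound.
\end{proof}

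\end{document}
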